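# Regenerating Data From Sufficient Statistics at Logarithmic Sample Size via Fast-Mixing Parameter Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient statistics lose no information, because an equivalent dataset can be redrawn from them. In a graphical model of high treewidth, the redrawing is a sampling problem with one hard constraint per parameter. This paper solves it in the high-dimensional regime, with $n$ variables and as few as $O(\log n)$ observations. For any bounded-degree log-linear model whose parameters lie inside a fast-mixing box, a Markov chain that sees only the statistics regenerates the data from their conditional distribution. The guarantee holds with high probability over the data, and the number of transitions is quadratic in the size of the dataset. Consequences include conditional goodness-of-fit tests, and estimation from sufficient statistics at the optimal coordinatewise rate. For Ising models the result holds up to the uniqueness threshold, and it cannot hold beyond that threshold unless RP = NP.

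## 1 Introduction

Given the sufficient statistics of a log-linear model, the data are uniformly distributed on the *fiber*, the set of all datasets with those statistics. Sampling from the fiber is the computational step in an exact conditional test [8]. It is also the step in the classical proof that any procedure using the data can be replaced by one using only the statistics. Montanari [16] pointed out that this step need not be efficient. He and Bresler et al. [5] proved that estimation from sufficient statistics is intractable in general.

Several methods address the sampling problem. Decomposable models can be sampled directly [13]. Diaconis and Sturmfels [8] construct irreducible chains for every log-linear model, but without a general mixing bound, and walks of this type can be slow [21]. The direct sampler of Mano and Takayama [15] requires evaluating hypergeometric normalizing constants. Barber and Janson [3] relax the conditioning, with guarantees aimed at samples that are large compared to the number of parameters. A recent exact sampler for tables with arbitrary margins [17] treats the uniform distribution on two-way tables.

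Graphical models on $n$ variables, however, can be learned from $N=O(\log n)$ observations. In this regime the constraints outnumber the observations exponentially, and no polynomial-time fiber sampler appears to be known for general bounded-degree graphs, even with weak interactions. The weaker task of estimating every parameter from the statistics of $O(\log n)$ observations is also incompletely understood. Haah et al. [11] solve it at sufficiently high temperature, and Jayakumar et al. [12] handle stronger interactions by using statistics of higher order than the sufficient ones.

This paper addresses both problems using an idea of Domke [9]: if maximum likelihood is confined to a set of fast-mixing parameters, then every Markov chain met along the way is efficient. Here the confined maximum likelihood serves as an *energy function* on datasets. Each small batch of observations then always sees a nearly fast-mixing model, whatever the other batches contain. Where the confinement is inactive, the resulting distribution coincides with the fiber distribution. The main result is a polynomial-time sampler for all but an exponentially unlikely set of fibers, for every $N\ge C\log n$.

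The proof borrows several tools. The mixing argument adapts Wang's treatment of diffusions with convex mean-field energy [19], which follows Guillin et al. [10], using the discrete Bochner method of Boudou et al. [4]. Perturbations are controlled by localization [7] in the event-tilting form of Chen et al. [6], and by the observation that a spectral gap bounds covariances [1]. Completing a conditioned sample through an easy second stage is in the spirit of probabilistic divide-and-conquer [2].

## 2 Setup

The main symbols are collected below.

- $n,q,\Delta$ - number of variables, alphabet size and degree bound
- $B(v)$ - vertex $v$ together with its neighbors
- $X$ - dataset, with $N$ rows and $n$ columns
- $S(X)$ - sufficient statistics, summed over rows
- $U_s$ - uniform distribution on the fiber $\{X:S(X)=s\}$
- $\Theta,\Theta_\rho$ - fast-mixing box, and the same box shrunk by $\rho$
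- $m$ - number of batches of rows
- $\psi(\lambda)=\log(1+e^\lambda)$ - log-partition function of one bit

Let $G$ be a graph on $n\ge2$ vertices with maximum degree at most $\Delta$. For $x\in\{0,\dots,q-1\}^n$, the model is
$$p_\theta(x)=\exp(\theta\cdot t(x)-A(\theta)),\qquad t_j(x)=1[x_F=\sigma].$$
The index $j=(F,\sigma)$ ranges over $d\ge1$ distinct pairs, each consisting of a nonempty clique $F$ and some $\sigma\in\{1,\dots,q-1\}^F$. Every hierarchical log-linear model on $G$ has this form, and $S(X)$ then encodes its marginal tables.

The parameter sets are
$$\Theta=\prod_j[\theta_j^-,\theta_j^+]\subseteq[-\Lambda,\Lambda]^d,\qquad \Theta_\rho=\prod_j[\theta_j^-+\rho,\theta_j^+-\rho]\neq\emptyset .$$
After rounding the endpoints inward and halving $\rho$, we may assume that the intervals come from a fixed finite list with rational endpoints. Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $q,\Delta,\Lambda,\rho$ and the mixing constant $C_0$ of Section 3.

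**Switches.** The algorithm uses local patterns that change a single statistic. For $j=(F,\sigma)$, fix a pivot $v_j\in F$. A *$j$-switch* occupies the columns $B(v_j)$ of $2^{|F|-1}$ rows, one row for each $I\subseteq F\setminus\{v_j\}$. It is *on* if, in each row $I$:

- every $u\in I$ has value $\sigma_u$, and all other neighbors of $v_j$ have value $0$;
- $v_j$ has value $\sigma_{v_j}$ if $|F|-1-|I|$ is even, and value $0$ otherwise.

It is *off* if the same holds with the two values of $v_j$ exchanged. It is *present* if it is on or off.

At most $q^{\Delta+1}$ indices share a pivot. By greedy coloring, $r=2^\Delta(\Delta+1)q^{\Delta+1}$ rows therefore have room for one switch of each type, with distinct $j,j'$ using disjoint rows whenever $v_{j'}\in B(v_j)$. Split the data into $m=\lfloor N/r\rfloor$ batches of $r$ rows, each with this layout. Leftover rows join the last batch.

Turning every present switch off gives the *reduction* $\mathrm{red}(X)$. For a reduced dataset $Y$ and a target $s$, let $K_j$ count the present $j$-switches, let $k_j=s_j-S_j(Y)$, and write $T_j=(K_j,k_j)$. By Lemma 7, the number of datasets in the fiber with reduction $Y$ is
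$$w(Y)=\prod_j\binom{K_j}{k_j},$$
where a binomial coefficient is zero if $k_j\notin[0,K_j]$.

**Confined likelihood.** To leading order, $-\log\binom Kk$ equals $\max_\lambda(\lambda k-K\psi(\lambda))$, the maximized log-likelihood of $k$ successes in $K$ trials. So $w$ implicitly estimates each $\theta_j$ from the switches, and these estimates may leave $\Theta$. We replace each binomial coefficient by a weight $W_j$, obtained by restricting $\lambda$ to $[\theta_j^-,\theta_j^+]$ and smoothing (Section 4.1). Put
$$W(Y)=\prod_jW_j(T_j),\qquad \nu(Y)\propto W(Y).$$

> **Algorithm 1.** Input: $s\in\{0,\dots,N\}^d$ and $\epsilon\in(0,1/2)$.
>
> - Repeat $\lceil\log_2(2/\epsilon)\rceil$ times:
>   - Set $Y=0$ and make $V$ transitions. In each, choose a batch and a vertex $v$ uniformly, and form $Y'$ by refilling the columns $B(v)$ of that batch uniformly at random. If $Y'$ is reduced, move to it with probability $\frac12\min(1,W(Y')/W(Y))$.
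>   - With probability $w(Y)/W(Y)$, do the following. For each $j$, turn on a uniformly chosen set of $k_j$ present $j$-switches. Output the result and stop.
> - Output FAIL.

## 3 Background

### 3.1 Fast-Mixing Boxes

A *pinning* of a distribution conditions it on the values of some set of variables, possibly empty. A distribution $\mu$ has *Poincaré constant* at most $C_0$ if, for all $f$,
$$\mathrm{Var}_\mu f\le C_0\,\mathcal D_\mu(f),\qquad \mathcal D_\mu(f)=\sum_v\mathbb E_\mu\mathrm{Var}_\mu(f\mid x_{-v}).\tag{1}$$
Equivalently, random-scan Gibbs sampling has spectral gap at least $1/(C_0n)$. The box $\Theta$ is **fast-mixing** if (1) holds for every pinning of every $p_\theta$ with $\theta\in\Theta$. This is assumed except in the hardness result.

In [9], a set is fast-mixing if the distance to stationarity decays geometrically at a known rate. Condition (1) is that requirement for Gibbs sampling with rate $1-1/(C_0n)$, imposed also under pinnings. Boxes are not a special situation: by Lemma 9, any bounded $\theta$ whose pinnings satisfy (1) is the center of a fast-mixing box of constant width.

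The main example is the Ising model, with $q=2$ and statistics $x_v$ and $x_ux_v$. In terms of $\pm1$ spins, the coupling on an edge is $\theta_{uv}/4$. Define
$$\Theta(\beta)=\{\theta:\ |\theta_v|\le\Lambda,\ |\theta_{uv}|\le4\beta\}.$$
This box is fast-mixing throughout the uniqueness regime $(\Delta-1)\tanh\beta<1$. Rapid mixing in that regime is well known. Lemma 10 proves the form needed here, with mixed signs and pinnings.

## 4 Main Results

### 4.1 Weights

This section states the results and outlines the arguments. Complete proofs are in the appendix.

Let $\kappa>0$ be a constant lower bound on the probability that a given switch is present, for rows drawn from any $p_\theta$ with $\|\theta\|_\infty\le\Lambda$. Typical values of $T_j/m$ lie near the compact set
$$Z_j=\{a\,(1,\psi'(\lambda)):\ \kappa\le a\le1,\ \ \theta_j^-+\rho\le\lambda\le\theta_j^+-\rho\}.$$
Fix a constant $\omega>0$ such that the closed $3\omega$-neighborhood of each $Z_j$ lies in the open cone
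$$\mathcal C_j=\{z:\ z_1>0,\ \psi'(\theta_j^-)<z_2/z_1<\psi'(\theta_j^+)\}.$$
Constants written $C_\delta$ may also depend on $\delta$, while $C$ and $c$ do not until $\delta$ is fixed.

**Theorem 1.** *For $\delta\in(0,1]$ and $m\ge C_\delta$, there are $C^3$ functions $u_j$ on the half-plane $z_1\ge0$ such that:*

*(i) For every $z$, some $\lambda\in[\theta_j^-,\theta_j^+]$ satisfies $\|\nabla u_j(z)-(-\psi(\lambda),\lambda)\|\le\delta$.*

*(ii) $\nabla^2u_j\succeq-\delta I$, and all second and third derivatives are bounded by $C_\delta$.*

*(iii) For all integers $K\ge0$ and $k$, we have $e^{-mu_j(K/m,k/m)}\ge\binom Kk$. Equality holds if $(K,k)/m$ is within $2\omega$ of $Z_j$.*

*Proof sketch.* The confined maximum $\max_\lambda(\lambda z_2-\psi(\lambda)z_1)$ is convex and has gradient $(-\psi(\lambda),\lambda)$ at the maximizer. Shift it away from its singularity, mollify it, and splice in the exact binomial coefficient near $Z_j$.

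The weights are rational numbers satisfying
$$0\le\log W_j(T)+mu_j(T/m)\le\frac1{10dm^2}.\tag{2}$$
They can be tabulated in polynomial time, and (iii) gives $W\ge w$.

### 4.2 Mixing

**Theorem 2.** *If $\delta$ is a sufficiently small constant and $N\ge C$, then for every $s$ the chain in Algorithm 1 has stationary distribution $\nu$ and spectral gap at least $c/(nN)$.*

*Proof sketch.* By (i), the conditional law of one batch is a small local perturbation of a reduced sample from some $p_\lambda$ with $\lambda\in\Theta$. It therefore mixes fast. Two batches interact with strength of order $1/m$, so the total interaction felt by a batch is not small. By (ii), however, its contribution to the Bochner formula is nearly nonnegative.

### 4.3 Regeneration

**Theorem 3.** *Let $N\ge C\log n$ and $V=\lceil CnN(nN+\log\frac1\epsilon)\rceil$. Algorithm 1 runs in time polynomial in $n$, $N$ and $\log\frac1\epsilon$. There is a set of "regular" values of $s$, not depending on $\epsilon$, such that:*

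*(a) For every nonempty fiber, the output is within $\epsilon/2$ in total variation of a mixture of $U_s$ and FAIL.*

*(b) If $s$ is regular, the output is within $\epsilon$ of $U_s$.*

*(c) If $\theta\in\Theta_\rho$ and $X\sim p_\theta^{\otimes N}$, then $S(X)$ is regular with probability at least $1-e^{-cN}$.*

*Proof sketch.* Where all $T_j/m$ are near $Z_j$, the weights $W$ and $w$ agree up to rounding. For typical $s$, the boundary of this region has tiny $w$-weight compared with its interior. A rapidly mixing chain can have such a bottleneck only if the region holds most of the stationary mass. So each round accepts with constant probability.

Thus any efficient procedure applied to $X$ can be efficiently simulated from $S(X)$, with error $\epsilon+e^{-cN}$ in total variation. Two consequences follow.

**Corollary 4.** *Let $\theta\in\Theta_\rho$ and $N\ge C\log n$. From $S(X)$ alone, one can compute in polynomial time an estimate $\hat\theta$ such that, with probability at least $1-2\epsilon-e^{-cN}$,*
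$$\|\hat\theta-\theta\|_\infty\le C\sqrt{\log(n/\epsilon)/N}.$$

**Corollary 5.** *Let $N\ge C\log n$ and fix any test statistic. Run Algorithm 1 independently $M$ times on $S(X)$. Reject if a run fails, or if the Monte Carlo $p$-value is at most $\alpha_0$. This test has level at most $\alpha_0+M\epsilon+e^{-cN}$ over $\Theta_\rho$. On every dataset, its rejection probability is at least that of the test using $M$ exact draws from the fiber, minus $M\epsilon$.*

### 4.4 Sharpness

**Theorem 6.** *Let $\Delta\ge3$ and $\Lambda\ge2\Delta\beta$. If $(\Delta-1)\tanh\beta<1$, then Theorem 3 applies to $\Theta(\beta)$. If $(\Delta-1)\tanh\beta>1$ and $\rho$ is a small enough constant, then no algorithm running in time $\mathrm{poly}(n,N,1/\epsilon)$ satisfies (b) and (c) for all $G$ and all $N\ge C\log n$, unless RP = NP.*

*Proof sketch.* Regenerated data can be reweighted to predict the statistics at a nearby parameter. Repeating this along a path approximates a partition function.

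## 5 Discussion

The rate $\sqrt{\log n/N}$ in Corollary 4 is optimal even with access to the full data, as the case of $n$ independent bits shows. The usual strong-convexity analysis of maximum likelihood controls Euclidean error, and so needs $N$ of order $n$ to control every coordinate. The analysis in [11] avoids this by bounding the inverse covariance in the $\infty\to\infty$ norm, using a high-temperature expansion. The bottleneck argument here needs no such bound, which is why it reaches the threshold on arbitrary bounded-degree graphs.

Order $\log n$ is also where the marginal tables become nondegenerate. With $N\le\frac12\log_2n$ observations of $n$ fair bits, some column is constant with high probability, and the unconstrained maximum likelihood estimate does not exist.

## 6 Example

Consider an Ising model on any graph of maximum degree four. Theorem 3 applies to couplings of either sign bounded by any $\beta<\operatorname{artanh}(1/3)\approx0.3466$.

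The switch for $x_v$ is one row in which all neighbors of $v$ are zero. The switch for $x_ux_v$, with pivot $v$, is the following pair of rows.

| | $x_u$ | other neighbors of $v$ | $x_v$ when on | $x_v$ when off |
|---|---|---|---|---|
| row 1 | 1 | 0 | 1 | 0 |
| row 2 | 0 | 0 | 0 | 1 |

Turning it on raises the count for $uv$ by one and changes no other count. If $k$ of $K$ such switches must be turned on, the implied estimate of $\theta_{uv}$ is $\log\frac{k}{K-k}$. The chain behaves as if this estimate were clipped to $[-4\beta,4\beta]$.

## 7 Conclusions

The analysis has several limits. Its constants grow very quickly with $\Delta$, and no claim of practical efficiency is made. Success is guaranteed on typical fibers, and the algorithm may output FAIL on the others. Sample sizes below $C\log n$, unbounded degrees, and models that are tractable only through non-local chains are not covered. Finally, the reduction in Theorem 6 uses polynomially large $N$. It shows that Theorem 3 cannot extend past the threshold, but it does not prove hardness when $N$ is restricted to be logarithmic.

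# Appendix

## 8 Background

Three standard facts about finite reversible chains are used (see [14] for general background).

1. An irreducible reversible generator $\mathcal L$ has gap at least $\gamma$ if and only if $\mathbb E(\mathcal Lf)^2\ge-\gamma\,\mathbb E[f\mathcal Lf]$ for all $f$. This follows by diagonalization.
2. A lazy chain with gap $g$ and stationary law $\nu$ is within $\nu_{\min}^{-1/2}e^{-gV}$ of $\nu$ in total variation after $V$ steps.
3. Inequality (1) passes to products with the same constant. Multiplying a density by a function with values in $[1,e^a]$ changes the Poincaré constant by a factor of at most $e^{2a}$.

The hardness proof uses the following result. The version with a factor of two follows from the version for approximation schemes by taking disjoint copies of the graph.

**Theorem (Sly and Sun [18]).** *Let $\Delta\ge3$ and $(\Delta-1)\tanh\beta'>1$. Unless RP = NP, no randomized polynomial-time algorithm approximates, within a factor of two, the partition function of the zero-field Ising model with coupling $-\beta'$ on $\Delta$-regular graphs.*

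## 9 Preliminary Results

For a reduced batch $y$, let $K_j(y)\in\{0,1\}$ indicate whether its $j$-switch is present.

**Lemma 7.** *Turning on a $j$-switch raises $S_j$ by one, and changes no other statistic and no other switch. Consequently:*

*(a) Exactly $w(Y)$ datasets in the fiber of $s$ reduce to $Y$.*

*(b) A batch of independent rows from $p_\theta$ reduces to $y$ with probability proportional to $\exp\sum_j\big(\theta_jS_j(y)+\psi(\theta_j)K_j(y)\big)$.*

*(c) Given the reduction, present switches are on independently, a $j$-switch with probability $\psi'(\theta_j)$.*

*Proof.* Let $j=(F,\sigma)$ and $v=v_j$. Only column $v$ changes, so only statistics $(F',\sigma')$ with $v\in F'$ can change. These have $F'\subseteq B(v)$. Since $\sigma'$ has no zero entries, row $I$ contributes only if $F'\subseteq I\cup\{v\}$ and $\sigma'=\sigma_{F'}$. For $F'\subseteq F$ and this $\sigma'$, the total change is
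$$\sum_{I:\ F'\setminus\{v\}\subseteq I\subseteq F\setminus\{v\}}(-1)^{|F|-1-|I|}=1[F'=F].$$
Any other switch that reads column $v$ uses different rows, so it is unaffected. The preimages of a reduction therefore correspond to the subsets of its present switches. Counting these subsets gives (a), and weighting them by $e^{\theta\cdot S}$ gives (b) and (c). ∎

The next lemma is the localization argument of [6, 7]. A *cylinder* is an event that fixes the values of some variables.

**Lemma 8.** *Suppose all pinnings of $p$ have Poincaré constant at most $C_1$. For a finite family of cylinders $e$, weights $a_e\in[0,a]$ and $h\in[0,1]$, let*
$$\mu_h\propto p\exp\Big((1-h)\sum_ea_e1_e\Big).$$
*Suppose every pinning $\pi$ of every $\mu_h$ satisfies $\pi(e)\in\{0\}\cup[b,1]$ for all $e$, and $\mathrm{Var}_\pi(\sum_eg_e1_e)\le\Gamma\|g\|_2^2$ for all $g$. Then $\mu_0$ has Poincaré constant at most $C_1e^{a\Gamma/b}$.*

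*Proof.* Draw $x\sim\mu_0$, and give each $e$ an independent exponential clock of rate $a_e$. When the clock rings, announce $e$ if $x\in e$. The posterior at time $h$ is
$$\pi_h(x)\propto\mu_0(x)\prod_{e\text{ announced}}1_e(x)\prod_{e\text{ unannounced}}\exp(-ha_e1_e(x)),$$
which is a pinning of $\mu_h$.

An unannounced $e$ is announced at rate $a_e\pi_h(e)$, and the martingale $\mathbb E_{\pi_h}f$ then jumps by $\mathrm{Cov}_{\pi_h}(f,1_e)/\pi_h(e)$. Between jumps it is differentiable. Hence $Q(h)=\mathbb E\,\mathrm{Var}_{\pi_h}f$ satisfies
$$-Q'(h)=\mathbb E\sum_{e:\ \pi_h(e)>0}a_e\frac{\mathrm{Cov}_{\pi_h}(f,1_e)^2}{\pi_h(e)}.$$
Taking $g_e=\mathrm{Cov}_{\pi_h}(f,1_e)$, Cauchy-Schwarz gives $\|g\|_2^2\le\Gamma\,\mathrm{Var}_{\pi_h}f$. So $-Q'\le(a\Gamma/b)Q$, and $Q(0)\le e^{a\Gamma/b}Q(1)$.

Finally, $\pi_1$ is a pinning of $p$, so
$$Q(1)\le C_1\,\mathbb E\,\mathcal D_{\pi_1}(f)\le C_1\mathcal D_{\mu_0}(f).$$
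The last step holds because further conditioning decreases expected conditional variance. ∎

**Lemma 9.** *Let $p$ be a distribution on spins indexed by the vertices of $G$, with a bounded alphabet and single-site conditional probabilities bounded below. Suppose all its pinnings have Poincaré constant at most $C_1$. There is $\delta_0>0$, depending only on these bounds and $\Delta$, with the following property. If $|\phi_v|\le\delta_0$ for all $v$, then all pinnings of the distribution proportional to $p\exp\sum_v\phi_v(x_{B(v)})$ have Poincaré constant at most $3C_1$.*

*Proof.* Use the cylinders $\{x_{B(v)}=\sigma\}$, indexed by all pairs $(v,\sigma)$. For $a\in[0,1]$, let $P(a)$ be the supremum of the Poincaré constants of all pinnings of $p\exp\sum_ea_e1_e$, over weights $a_e\in[0,a]$.

The function $P$ is nondecreasing, and $P(0)\le C_1$. Each configuration lies in exactly $n$ cylinders. Truncating the weights at $a'<a$ therefore shows that $P(a)\le e^{2n(a-a')}P(a')$. So $P$ is continuous.

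Every distribution $\pi$ in this family has $\pi(e)\in\{0\}\cup[c,1]$. Each cylinder involves boundedly many sites, and each site is involved in boundedly many cylinders. Thus
$$\mathrm{Var}_\pi\Big(\sum_eg_e1_e\Big)\le P(a)\sum_v\Big(\sum_{e\text{ involving }v}|g_e|\Big)^2\le CP(a)\|g\|_2^2 .$$
Lemma 8, applied to each pinning of $p$, gives $P(a)\le C_1\exp(C'aP(a))$ for a constant $C'$.

Let $a_0=\min(1,1/(3C'C_1))$. For $a\le a_0$, the value $P(a)=3C_1$ would imply $3\le\exp(1)$, which is false. By continuity, $P(a_0)<3C_1$. Take $\delta_0=a_0/2$ and the weights $\phi_v(\sigma)+\delta_0$. ∎

**Lemma 10.** *If $(\Delta-1)\tanh\beta<1$, then $\Theta(\beta)$ is fast-mixing.*

*Proof.* The first step is the recursion underlying Weitz's tree [20]. Let $R=1/(1-(\Delta-1)\tanh\beta)$. Consider an Ising model on a subgraph of $G$, with arbitrary fields and couplings $|\beta_{uv}|\le\beta$. We claim that the two pinnings of a vertex $v$ are at Hamming-Wasserstein distance at most $1+\deg(v)R\tanh\beta$. This bound is at most $R$ when $\deg(v)\le\Delta-1$.

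Use induction on the number of vertices. After deleting $v$, the two pinnings differ only in the fields $h_u\pm\beta_{uv}$ at the neighbors $u$. Change these fields one at a time. Two consecutive models are mixtures of the same two pinnings of $u$, and their mixture weights differ by at most
$$\sup_h\tfrac12|\tanh(h+\beta_{uv})-\tanh(h-\beta_{uv})|\le\tanh\beta .$$
Since $u$ now has degree at most $\Delta-1$, each change costs at most $R\tanh\beta$. This proves the claim. In particular, pinning two vertices moves the model by at most $C$ in this distance.

Now write $p_\theta\propto p\exp\sum_ea_e1_e$, where $p$ is a product distribution. Each edge contributes its two favored configurations as cylinders, each with weight $2|\beta_{uv}|$. Every pinning $\pi$ of every $\mu_h$ in Lemma 8 is an Ising model of the above kind with bounded fields. So $\pi(e)\in\{0\}\cup[c,1]$, and when $\pi(e)>0$,
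$$\sum_{e'}|\mathrm{Cov}_\pi(1_e,1_{e'})|\le\sum_{e'}|\pi(e'\mid e)-\pi(e')|\le2\Delta C .$$
This bounds $\Gamma$. Apply Lemma 8 to each pinning of $p$, with $C_1=1$. ∎

## 10 Weights

*Proof of Theorem 1.* Drop the index $j$, and define on $\mathbb R^2$
$$u^0(z)=\max_{\theta^-\le\lambda\le\theta^+}\big(\lambda z_2-\psi(\lambda)z_1\big).$$
This function is convex and $C$-Lipschitz. For $z_1>0$ the maximizer $\lambda(z)$ is unique, and $\psi'(\lambda(z))$ equals $z_2/z_1$ clipped to $[\psi'(\theta^-),\psi'(\theta^+)]$. Hence
$$\nabla u^0(z)=\big(-\psi(\lambda(z)),\lambda(z)\big),$$
and this gradient is $(C/h)$-Lipschitz on $\{z_1\ge h\}$. On the cone $\mathcal C$, the function is smooth and equals
$$z_2\log z_2+(z_1-z_2)\log(z_1-z_2)-z_1\log z_1 .$$

*Smoothing.* Fix a piecewise polynomial $C^3$ probability density $\varphi$ supported in the unit disc. For $0<\eta\le1/2$, put
$$u^\eta(z)=\int u^0\big(z+(\eta,0)+\eta^2y\big)\varphi(y)\,dy .$$
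This function is convex, and its second and third derivatives are bounded in terms of $\eta$. If $z_1\ge0$, all points in the integral have first coordinate at least $\eta/2$. So $\nabla u^\eta(z)$ is within $C\eta$ of $\nabla u^0(z+(\eta,0))$. For small $\eta$, we also have
$$u^\eta\le u^0-\eta\,\psi(\theta^-)+C\eta^2\le u^0 .$$
As $\eta\to0$, $u^\eta\to u^0$ in $C^3$ on compact subsets of $\mathcal C$.

*Splicing.* On $\mathcal C$, let $g_m(z)=-\frac1m\log\binom{mz_1}{mz_2}$, defined through the Gamma function. Stirling's expansion and its derivatives show that $g_m\to u^0$ in $C^3$ on compact subsets of $\mathcal C$.

Fix a piecewise polynomial $C^3$ function $\chi$ with values in $[0,1]$, equal to one within $2\omega$ of $Z$ and zero beyond $3\omega$. Set
$$u=u^\eta+\chi\,(g_m-u^\eta).$$
Choose $\eta$ small and $m$ large, depending on $\delta$, so that $C\eta\le\delta/2$ and the second summand has $C^3$ norm at most $\delta/2$. Then (i) and (ii) hold.

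For (iii), note that $\binom Kke^{\lambda k}\le(1+e^\lambda)^K$ for every $\lambda$. At $z=(K,k)/m$, this gives
$$\binom Kk\le e^{-mu^0(z)}\le e^{-mu^\eta(z)} .$$
On the support of $\chi$, we have $\binom Kk=e^{-mg_m(z)}$. Since $u=(1-\chi)u^\eta+\chi g_m$, both parts of (iii) follow. ∎

Only $O(N^2)$ values of each weight are needed. The integrand above is Lipschitz, so Riemann sums achieve the accuracy in (2) in polynomial time.

## 11 Mixing

*Proof of Theorem 2.* Write $Y=(Y_1,\dots,Y_m)$. A *move* $\alpha=(i,v,y)$ replaces $Y_i$ by a reduced batch $y$ that agrees with it outside the columns $B(v)$. Call the result $Y^\alpha$, and define
$$\nabla_\alpha f=f(Y^\alpha)-f(Y),\qquad c_\alpha=\sqrt{\nu(Y^\alpha)/\nu(Y)},\qquad \mathcal L_if=\sum_{\alpha\text{ in batch }i}c_\alpha\nabla_\alpha f .$$
Each $\mathcal L_i$ is reversible for $\nu$, with Dirichlet form
$$\mathcal E_i(f)=\tfrac12\,\mathbb E_\nu\sum_{\alpha\text{ in batch }i}c_\alpha(\nabla_\alpha f)^2 .$$
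Let $\mathcal L=\sum_i\mathcal L_i$ and $\mathcal E=\sum_i\mathcal E_i$.

We have $T_j=(0,s_j)+\sum_i\tau_j(Y_i)$, where $\tau_j(y)=(K_j(y),-S_j(y))$ is bounded and depends only on the columns $B(v_j)$. Put $d_{\alpha j}=T_j(Y^\alpha)-T_j(Y)$. These vectors are bounded. For each $\alpha$, at most $C$ indices $j$ have $d_{\alpha j}\ne0$. For each $j$, at most $C$ moves per batch have $d_{\alpha j}\ne0$. Since $\nabla u_j$ is bounded by Theorem 1(i), it follows that $c\le c_\alpha\le C$.

**Step 1: one batch.** Fix all batches except the $i$-th. Let $z^j=(T_j-\tau_j(Y_i))/m$, which does not depend on $Y_i$. Let $\lambda_j$ be given by Theorem 1(i) at $z^j$, so that $\lambda\in\Theta$. By Taylor's theorem and (2), as a function of $Y_i=y$,
$$\log W_j(T_j)=\text{const}+\lambda_jS_j(y)+\psi(\lambda_j)K_j(y)+e_j(\tau_j(y)),\qquad |e_j|\le C\delta+C_\delta/m .$$
Let $r'<2r$ be the number of rows in the batch. By Lemma 7(b), the conditional law of $Y_i$ is the image under reduction of
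$$\mu(x)\propto p_\lambda^{\otimes r'}(x)\exp\sum_je_j\big(\tau_j(\mathrm{red}\,x)\big).$$
Reduction preserves the presence of switches, and $S_j(\mathrm{red}\,x)=S_j(x)-1[\text{the }j\text{-switch is on}]$. So the $j$-th term depends only on the columns $B(v_j)$ of $x$.

Regard each column of the batch as one spin. By tensorization, all pinnings of $p_\lambda^{\otimes r'}$ have Poincaré constant at most $2rC_0$ for column updates. Group the terms $e_j$ by pivot. If $\delta$ is small and $m\ge C_\delta$, Lemma 9 shows that $\mu$ has Poincaré constant at most $6rC_0$.

If $x$ and $x'$ differ only in column $v$, then only switches with pivot in $B(v)$ can differ between them. Their reductions therefore differ by a move at $v$. Applying the Poincaré inequality to $f\circ\mathrm{red}$ gives
$$\mathrm{Var}_\nu(f\mid Y_{-i})\le C\,\mathbb E_\nu\Big[\sum_{\alpha\text{ in batch }i}(\nabla_\alpha f)^2\ \Big|\ Y_{-i}\Big].$$
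So each conditional generator is irreducible, with gap at least a constant $\gamma>0$ that does not depend on $\delta$. Hence $\mathcal L$ is irreducible, and
$$\sum_i\mathbb E_\nu(\mathcal L_if)^2\ge\gamma\,\mathcal E(f).\tag{3}$$

**Step 2: pairs of batches.** Moves $\alpha,\alpha'$ in different batches commute, and span a square with corners $Y,Y^\alpha,Y^{\alpha'},Y^{\alpha\alpha'}$. Summing $\nabla_\alpha f\,\nabla_{\alpha'}f$ over the four corners, with moves reversed as needed, gives
$$\big(f(Y^{\alpha\alpha'})-f(Y^\alpha)-f(Y^{\alpha'})+f(Y)\big)^2\ge0 .$$
The geometric mean of $\nu$ over the square is the same from every corner. It equals $\nu(Y)c_\alpha c_{\alpha'}e^{-H_{\alpha\alpha'}/4}$, where
$$H_{\alpha\alpha'}=\log\frac{\nu(Y^\alpha)\,\nu(Y^{\alpha'})}{\nu(Y)\,\nu(Y^{\alpha\alpha'})}.$$
Let $\sum'$ run over ordered pairs of moves in different batches. Summing over squares shows that
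$$\mathbb E_\nu{\sum}'c_\alpha c_{\alpha'}e^{-H_{\alpha\alpha'}/4}\,\nabla_\alpha f\,\nabla_{\alpha'}f\ge0 .$$
Therefore
$$\sum_{i\ne i'}\mathbb E_\nu[\mathcal L_if\,\mathcal L_{i'}f]\ \ge\ \mathbb E_\nu{\sum}'c_\alpha c_{\alpha'}\big(1-e^{-H_{\alpha\alpha'}/4}\big)\nabla_\alpha f\,\nabla_{\alpha'}f.\tag{4}$$

**Step 3: convexity.** Call two moves *related* if both change some common $T_j$. Unrelated moves have $H_{\alpha\alpha'}=0$, and each move is related to at most $Cm$ others. Let $M_j=\nabla^2u_j(T_j/m)$. For related moves, Theorem 1(ii) and (2) give
$$H_{\alpha\alpha'}=\frac1m\sum_jd_{\alpha j}^\top M_jd_{\alpha'j}+O(C_\delta/m^2).$$
In particular $|H_{\alpha\alpha'}|\le C_\delta/m$, so
$$1-e^{-H_{\alpha\alpha'}/4}=\frac1{4m}\sum_jd_{\alpha j}^\top M_jd_{\alpha'j}+O(C_\delta/m^2).$$
Using $2|ab|\le a^2+b^2$, the error terms contribute at most $(C_\delta/m)\mathcal E(f)$ to (4) in absolute value.

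For the main term, put $g_{ij}=\sum_{\alpha\text{ in batch }i}c_\alpha(\nabla_\alpha f)\,d_{\alpha j}\in\mathbb R^2$. By Theorem 1(ii),
$$\sum_{i\ne i'}g_{ij}^\top M_jg_{i'j}=\Big(\sum_ig_{ij}\Big)^{\!\top}M_j\Big(\sum_ig_{ij}\Big)-\sum_ig_{ij}^\top M_jg_{ij}\ \ge\ -(\delta m+C_\delta)\sum_i\|g_{ij}\|^2 .$$
The sparsity of the vectors $d_{\alpha j}$ gives $\sum_{i,j}\|g_{ij}\|^2\le C\sum_\alpha(\nabla_\alpha f)^2$. Combining these bounds with (3) and (4),
$$\mathbb E_\nu(\mathcal Lf)^2\ge(\gamma-C\delta-C_\delta/m)\,\mathcal E(f).$$
Fix $\delta$ small, and then take $m$ large. We obtain
$$\mathrm{Var}_\nu f\le(2/\gamma)\,\mathcal E(f).\tag{5}$$

The chain in Algorithm 1 is a lazy Metropolis chain for $\nu$. It makes each nontrivial move with probability at least $c/(nm)$. Its Dirichlet form is thus at least $c\,\mathcal E(f)/(nm)$, which proves the theorem. ∎

## 12 Regeneration

*Proof of Theorem 3.* There are at most $q^{nN}$ states, and each $\log W_j$ varies by at most $CN$. So $\log(1/\nu_{\min})\le CnN$. The starting state is reduced, since a switch that is on has a nonzero entry. By Theorem 2, replacing the state reached in every round by an exact draw from $\nu$ changes the output law by at most $\epsilon/2$.

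**(a)** With exact draws, a round outputs a given $X$ in the fiber with probability
$$\nu(Y)\cdot\frac{w(Y)}{W(Y)}\cdot\frac1{w(Y)},\qquad Y=\mathrm{red}\,X .$$
This does not depend on $X$, which proves (a).

**(b)** For $\ell=1,2$, let $\mathcal G_\ell$ be the set of reduced $Y$ for which every $T_j/m$ is within $\ell\omega$ of $Z_j$. A move changes $T_j/m$ by at most $C/m<\omega$. So a move can leave $\mathcal G_2$ only from $\mathcal G_2\setminus\mathcal G_1$. Applying (5) to the indicator of $\mathcal G_2$ gives, for a constant $C_2\ge1$,
$$\nu(\mathcal G_2)\big(1-\nu(\mathcal G_2)\big)\le C_2nN\,\nu(\mathcal G_2\setminus\mathcal G_1).\tag{6}$$

Call $s$ *regular* if its fiber is nonempty and
$$U_s(\mathrm{red}\,X\notin\mathcal G_1)\le\xi:=\frac1{8C_2nN}.$$
For such $s$, Lemma 7(a) shows that $\mathcal G_1$ carries at least a fraction $1-\xi$ of the total $w$-weight. On $\mathcal G_2$, Theorem 1(iii) and (2) give $w\le W\le e^{1/10}w$. Hence $\nu(\mathcal G_2)>0$, and
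$$\frac{\nu(\mathcal G_2\setminus\mathcal G_1)}{\nu(\mathcal G_2)}\le e^{1/10}\Big(1-\frac{w(\mathcal G_1)}{w(\mathcal G_2)}\Big)\le2\xi .$$
Now (6) gives $\nu(\mathcal G_2)\ge3/4$. An exact round therefore accepts with probability at least $\frac34e^{-1/10}>\frac12$. All rounds fail with probability at most $\epsilon/2$, which proves (b).

**(c)** Let $X\sim p_\theta^{\otimes N}$ and $s=S(X)$. The two coordinates of $T_j(\mathrm{red}\,X)$ then count the $j$-switches of $X$ that are present and that are on. This is a sum of $m$ independent, identically distributed vectors in $\{0,1\}^2$. By Lemma 7(c), their mean is $a_j(1,\psi'(\theta_j))$ for some $a_j\in[\kappa,1]$, and so lies in $Z_j$. Hoeffding's inequality gives
$$\mathbb P(\mathrm{red}\,X\notin\mathcal G_1)\le4de^{-m\omega^2}.$$
The law of $X$ given $S(X)=s$ is $U_s$. By Markov's inequality, $S(X)$ is irregular with probability at most $4de^{-m\omega^2}/\xi$. Since $d\le Cn$ and $m\ge N/(2r)$, this is at most $e^{-cN}$ when $N\ge C\log n$. ∎

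*Proof of Corollary 4.* Define the *switch estimate* of a dataset by letting $\psi'(\hat\theta_j)$ be the fraction of present $j$-switches that are on, clipped to $[\psi'(-\Lambda),\psi'(\Lambda)]$. If none is present, set $\hat\theta_j=0$. Suppose the two counts, divided by $m$, are within $h$ of their means. Since $a_j\ge\kappa$, it follows that $|\hat\theta_j-\theta_j|\le Ch$.

On the true data, Hoeffding's inequality thus gives the stated bound with probability at least $1-\epsilon$. By Theorem 3, the law of the regenerated data is within $\epsilon+e^{-cN}$ of the law of the true data. Apply the switch estimate to the regenerated data. ∎

*Proof of Corollary 5.* Under the null, $X$ and $M$ exact draws from its fiber are exchangeable, so the exact test has level at most $\alpha_0$. Parts (b) and (c) of Theorem 3 then give the stated level. By part (a), the runs can be coupled with exact draws so that, outside an event of probability $M\epsilon$, each run either equals its exact draw or fails. A failure causes rejection, which gives the second claim. ∎

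## 13 Sharpness

The next lemma does not require fast mixing.

**Lemma 11.** *Let $\|\theta\|_\infty\le\Lambda$. Then $\nabla^2A(\theta)\succeq cI$. If also $N\ge Cn$ and $s=N\nabla A(\theta)$ is an integer vector, then $p_\theta^{\otimes N}(S=s)\ge N^{-Cn}$.*

*Proof.* Condition a batch of $r$ rows on its reduction. By Lemma 7(c), for any vector $g$,
$$r\,\mathrm{Var}_{p_\theta}(g\cdot t)\ge\kappa\sum_j\psi''(\theta_j)g_j^2 .$$
This is the first claim.

For the second, condition on $Y=\mathrm{red}\,X$. The differences $S_j(X)-S_j(Y)$ are independent binomials with parameters $K_j$ and $\psi'(\theta_j)$. Put
$$b_j=k_j-K_j\psi'(\theta_j)=s_j-\mathbb E[S_j(X)\mid Y].$$
Then $\mathbb Eb_j^2\le\mathrm{Var}\,S_j\le N$. By the inequalities of Markov and Hoeffding, with probability at least $1/2$ we have both $\sum_jb_j^2\le4dN$ and $\min_jK_j\ge\kappa m/2$. Since $N\ge Cn$, these bounds force $0\le k_j\le K_j$.

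By the method of types and the bound $\mathrm{KL}\le\chi^2$, the $j$-th binomial then equals $k_j$ with probability at least
$$\frac1{K_j+1}\exp\Big(-\frac{b_j^2}{K_j\psi''(\theta_j)}\Big).$$
The product over $j$ is at least $(N+1)^{-d}e^{-Cd}$. ∎

*Proof of Theorem 6.* The first claim is Lemma 10. The second follows the general strategy of [5, 16], by reduction from the partition function.

Choose a rational $\beta'<\beta$ with $(\Delta-1)\tanh\beta'>1$, and let $\rho\le\beta-\beta'$. On a $\Delta$-regular graph, the zero-field model with coupling $-\beta'$ has parameters $\theta^*_{uv}=-4\beta'$ and $\theta^*_v=2\Delta\beta'$. Its log-partition function differs from $A(\theta^*)$ by a known amount. Take $n$ large, $N=n^8$ and $L=n^2$. The points $\theta^\ell=(\ell/L)\theta^*$, for $0\le\ell\le L$, lie in $\Theta_{2\rho}$.

Suppose a sampler satisfying (b) and (c) exists. We construct integer vectors $s^\ell$ with
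$$\|s^\ell/N-\nabla A(\theta^\ell)\|_2\le1/n.\tag{7}$$
For $\ell=0$ the model is uniform, and rounding gives $s^0$.

Suppose (7) holds for $\ell$. By the strong convexity in Lemma 11, there is $\theta'$ with $\nabla A(\theta')=s^\ell/N$ and $\|\theta'-\theta^\ell\|_2\le C/n$. Thus $\theta'\in\Theta_\rho$ and $\|\theta^{\ell+1}-\theta'\|_1\le1$. Under $p_{\theta'}^{\otimes N}$, the value $s^\ell$ has probability at least $N^{-Cn}>e^{-cN}$. By (c), it must be regular. Run the sampler on it with $\epsilon=1/(10L)$.

The probability of any event under $U_{s^\ell}$ is at most $N^{Cn}$ times its probability under $p_{\theta'}^{\otimes N}$. Let
$$h(x)=\exp\big((\theta^{\ell+1}-\theta')\cdot t(x)\big)\in[e^{-1},e].$$
By Hoeffding's inequality, outside an event of $U_{s^\ell}$-probability at most $N^{Cn}e^{-cn^2}$, both of the following hold.

- The switch estimate satisfies $\|\hat\theta-\theta'\|_\infty\le Cn^{-3}$.
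- The row averages of $h$ and of every $ht_j$ are within $n^{-3}$ of their means under $p_{\theta'}$.

Now $\nabla A(\theta^{\ell+1})=\mathbb E_{\theta'}[ht]/\mathbb E_{\theta'}[h]$. Replacing the unknown $\theta'$ by $\hat\theta$ changes $h$ by a factor $1+O(n^{-2})$. The resulting ratio of row averages is therefore within $Cn^{-2}$ of $\nabla A(\theta^{\ell+1})$ in every coordinate, and within $Cn^{-3/2}$ in Euclidean norm. Multiplying by $N$ and rounding gives $s^{\ell+1}$ satisfying (7). All $L$ steps succeed with probability at least $3/4$.

Finally,
$$A(\theta^*)=n\log2+\int_0^1\theta^*\cdot\nabla A(a\theta^*)\,da .$$
The integrand is monotone and bounded by $Cn$. So $\frac1L\sum_{\ell<L}\theta^*\cdot s^\ell/N$ approximates the integral to within $Cn/L+\|\theta^*\|_2/n=o(1)$. This approximates the partition function within a factor of two in polynomial time. By the theorem of Sly and Sun, RP = NP. ∎
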